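# A Direct Proof That CAL Is Nearly Optimal for Online Selective Sampling: Mistakes and Queries Without the Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

An online selective sampler predicts the labels of an iid stream and chooses which of those labels to request. Hanneke and Yang (2021) proved that, in the distribution-free realizable setting, every such algorithm is nearly matched in both mistakes and queries by the CAL algorithm restricted to a fixed set of rounds. Their proof compares an upper bound and a minimax lower bound, both expressed through the star number. This work gives a direct proof. We run the competing algorithm on the empirical distribution of CAL's own sample, where it must, with probability at least one half, request each label that the other labels do not determine. This one observation yields the full theorem, with explicit constants and a sharper logarithmic factor. We also give an elementary example that proves a stronger form of the distribution-dependent separation from the same paper.

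## 1 Introduction

A learner that classifies a stream of data often has to pay to find out whether it was right. In *selective sampling*, the learner predicts a label for every arriving point, but sees the true label only if it asks. Asking less often tends to cause more errors, so an algorithm is judged by two numbers: its mistakes and its queries over $T$ rounds.

A natural strategy, due to Cohn, Atlas, and Ladner (1994) and known as CAL, is to ask exactly when the label cannot be deduced from earlier ones. A crude way to make CAL cheaper is to let it learn only from a set of rounds fixed in advance. The main theorem of Hanneke and Yang (2021, Theorem 1) says that, in the worst case over distributions and targets, no algorithm does much better than this. The purpose of the present work is to prove that theorem from the definitions, using one short lemma.

### 1.1 Definitions

We use the model of Hanneke and Yang (2021). Let $\mathcal{H}$ be a class of measurable functions $\mathcal{X}\to\{-1,1\}$ with VC dimension $d<\infty$. The points $X_1,X_2,\ldots$ are iid from a distribution $\mathcal{P}$, and $Y_t=f^\star(X_t)$ for a *target* $f^\star\in\mathcal{H}$. In round $t$, an algorithm $\mathcal{A}$ outputs a prediction $\hat Y_t$ and decides whether to *query* $Y_t$. Both choices are functions of $X_1,\ldots,X_t$, the labels queried in earlier rounds, and random bits independent of the data.

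Write $\mathcal{M}_T(\mathcal{A};f^\star,\mathcal{P})$ for the expected number of rounds $t\le T$ with $\hat Y_t\ne Y_t$, and $\mathcal{Q}_T(\mathcal{A};f^\star,\mathcal{P})$ for the expected number of queries in the first $T$ rounds. Omitting an argument means taking the supremum over it. Thus $\mathcal{M}_T(\mathcal{A};\mathcal{P})$ and $\mathcal{Q}_T(\mathcal{A};\mathcal{P})$ are suprema over $f^\star\in\mathcal{H}$, while $\mathcal{M}_T(\mathcal{A})$ and $\mathcal{Q}_T(\mathcal{A})$ are suprema over both $f^\star$ and $\mathcal{P}$. As these definitions require, mistake and query events are taken to be measurable.

The symbol $\lesssim$ hides a numerical constant, and $\log(x)=\max\{\ln x,1\}$. Let $L_n=\sum_{m=1}^n 1/m$, so that $L_0=0$ and $L_n\le 2\log(T)$ for $n\le T$.

### 1.2 Related Work

We describe the earlier proof and the sources of the ideas used here. Hanneke (2014) surveys the wider subject.

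**Online Selective Sampling.** The only previous proof of the main theorem that we know of is the original one. It is built on the *star number* $\mathfrak{s}$ of $\mathcal{H}$ and has three steps. The first bounds the mistakes of CAL under a query budget, importing from Hanneke (2016) the bound $\mathfrak{s}/t$ on the probability of a query in round $t$. The second is a minimax lower bound, which draws a random target, applies Markov's inequality to the number of queries, and examines the posterior. The third matches the two bounds on either side of the threshold $\mathcal{Q}_T(\mathcal{A})=\mathfrak{s}/16$. For noisy labels, related query lower bounds are proved by Huang, Salgia, and Zhao (2019), through binary hypothesis testing, and by Sekhari, Sridharan, Sun, and Wu (2023), through a scale-sensitive star number.

**Stars and Leave-One-Out Arguments.** The individual ingredients of our proof are known. The pivotal indices defined below correspond to the edges at the target in the one-inclusion graph of Haussler, Littlestone, and Warmuth (1994). Their largest possible number is $\mathfrak{s}$ (Hanneke and Yang, 2015), and Dasgupta (2005) already used such configurations for lower bounds. Our Lemma 3 rests on the same obstruction as the lower bound of Hanneke and Yang (2021), but is proved by Le Cam's classical method of comparing two targets. The leave-one-out analysis of CAL's query probability is taken from Hanneke (2016). Running a learner on the uniform distribution over a given sample is also a standard device (e.g., Pitt and Valiant, 1988). Our contribution is to combine these ideas into a direct comparison of the two algorithms.

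**Examples Where CAL Is Wasteful.** Distributions on which CAL spends its queries on uninformative points appear in Gonen, Sabato, and Shalev-Shwartz (2013) and Hanneke (2014). Hanneke and Yang (2021) apply the latter example recursively, on two infinite trees, to obtain their distribution-dependent separation. Our example uses a different familiar fact: disagreement-based learners query almost every point when the target is an interval of probability zero (see Balcan, Hanneke, and Vaughan, 2010; Hanneke, 2012).

### 1.3 Summary of Main Results

- **Distribution-free analysis.** We prove Theorem 1 of Hanneke and Yang (2021) in full. The proof needs no complexity measure to mediate between the algorithms, no prior on targets, no split into regimes, and no imported bound on CAL's queries.
- **Distribution-dependent analysis.** We prove their Proposition 5 using singletons and thresholds under a uniform distribution. The separation obtained is larger, and holds for every $T$.

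## 2 Distribution-Free Analysis

We first recall the family of algorithms that the theorem concerns, and then state the theorem and its lemma.

### 2.1 CAL and Its Trivial Modifications

The definition of CAL in Hanneke and Yang (2021) includes a passive learner $\mathcal{A}_p$, which is required to have the minimax error rate. That is, there is a numerical constant $c$ such that, for every $\mathcal{P}$, every $f^\star\in\mathcal{H}$, and every $m\ge0$,

$$\mathbb{P}\big(\mathcal{A}_p(X_{1:m},Y_{1:m},X_{m+1})\ne Y_{m+1}\big)\le \frac{cd}{m+1}. \tag{1}$$

For $d\ge1$, this is their requirement of error $\lesssim d/m$ with the constant adjusted. For $d=0$, the class has one member and $\mathcal{A}_p$ predicts with it. The one-inclusion graph predictor of Haussler, Littlestone, and Warmuth (1994) is one valid choice, and our proof applies to all of them.

> **Algorithm: CAL.** In each round $t$:
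> 1. Predict $\hat Y_t=\mathcal{A}_p(X_{1:(t-1)},Y_{1:(t-1)},X_t)$.
> 2. Let $V_{t-1}=\{h\in\mathcal{H}: h(X_s)=Y_s \text{ for all } s<t\}$.
> 3. If two members of $V_{t-1}$ disagree on $X_t$, query $Y_t$. Otherwise, infer $Y_t$ as their common value.

Since $f^\star\in V_{t-1}$, inferred labels are correct, so CAL does know all past labels.

A *trivial modification* of CAL is specified by a deterministic set $\mathcal{I}\subseteq\mathbb{N}$. It runs CAL on the rounds in $\mathcal{I}$. In every other round it predicts as CAL would from the examples retained so far, makes no query, and discards the point. The family of these algorithms is denoted $\mathbb{TM}(\mathrm{CAL})$. We write $\mathrm{CAL}_n$ for the member with $\mathcal{I}=\{1,\ldots,n\}$, where $n=0$ gives $\mathcal{I}=\emptyset$.

### 2.2 Comparing CAL with an Arbitrary Algorithm

**Theorem 1.** *Let $\mathcal{A}$ be any selective sampling algorithm, let $T\in\mathbb{N}$, and put $M=\mathcal{M}_T(\mathcal{A})$ and $Q=\mathcal{Q}_T(\mathcal{A})$. Let $n$ be the largest integer in $\{0,\ldots,T\}$ with $4nM\le T$. Then*

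$$\mathcal{M}_T(\mathrm{CAL}_n)\le cd\,(4M+L_n)\qquad\text{and}\qquad \mathcal{Q}_T(\mathrm{CAL}_n)\le 2QL_n.$$

*In particular, some $\mathcal{A}'\in\mathbb{TM}(\mathrm{CAL})$ satisfies*

$$\mathcal{M}_T(\mathcal{A}')\lesssim d\,\mathcal{M}_T(\mathcal{A})+d\log(T)\qquad\text{and}\qquad \mathcal{Q}_T(\mathcal{A}')\lesssim \mathcal{Q}_T(\mathcal{A})\log(T).$$

The second display is the theorem of Hanneke and Yang (2021). The first is somewhat sharper. For instance, if $M\ge\varepsilon T$, the overhead in queries is $\lesssim\log(1/\varepsilon)$, independently of $T$.

The proof counts the following objects.

**Definition 2.** *Let $f\in\mathcal{H}$ and $x_1,\ldots,x_m\in\mathcal{X}$, with repetitions allowed. An index $i$ is* pivotal *for $(f,x_{1:m})$ if some $h\in\mathcal{H}$ has $h(x_i)\ne f(x_i)$ and $h(x_j)=f(x_j)$ for all $j\ne i$.*

**Lemma 3.** *With $M$, $Q$, and $T$ as in Theorem 1, suppose $m\ge1$ and $4mM\le T$. Then for every $f\in\mathcal{H}$ and $x_1,\ldots,x_m\in\mathcal{X}$, at most $2Q$ indices are pivotal for $(f,x_{1:m})$.*

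The idea is that, in a stream drawn uniformly from $x_1,\ldots,x_m$, each index appears $T/m\ge4M$ times on average. This is too often for $\mathcal{A}$ to keep guessing a pivotal label, so it has to ask. CAL, for its part, queries exactly when the newest index is pivotal. By symmetry, this has probability at most $2Q/m$ in round $m$.

The simplification comes from choosing the stopping time $n$ according to the competitor's *mistakes*, where the original proof uses its *queries*. The lemma then applies in every round in which $\mathrm{CAL}_n$ can query, so there is only one case to consider. Complete proofs of Lemma 3 and Theorem 1 are in Appendix A.

## 3 Distribution-Dependent Analysis

Lemma 3 uses the guarantees of $\mathcal{A}$ under distributions other than the one CAL faces, and this cannot be avoided. Proposition 5 of Hanneke and Yang (2021) gives a class with $d=1$, a distribution $\mathcal{P}$, and an algorithm $\mathcal{A}$ such that, for infinitely many $T$:

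- $\mathcal{Q}_T(\mathcal{A};\mathcal{P})\lesssim\log^2(T)$ and $\mathcal{M}_T(\mathcal{A};\mathcal{P})\lesssim(T\log(T))^{1/2}$;
- every $\mathcal{A}'\in\mathbb{TM}(\mathrm{CAL})$ with $\mathcal{Q}_T(\mathcal{A}';\mathcal{P})<T^{1/17}$ has $\mathcal{M}_T(\mathcal{A}';\mathcal{P})>T^{7/8}$.

### 3.1 An Example: Singletons Beside Thresholds

Let $\mathcal{P}$ be uniform on $\mathcal{X}=[-1,1]$, and let $\mathcal{H}=\{h_z:z\in[-1,1]\}$. For $z<0$, the classifier $h_z$ is positive exactly on $\{z\}$. For $z\ge0$, it is positive exactly on $[0,z]$.

This class has $d=1$. Indeed, take two points $x<x'$. If $x<0$, no classifier is positive on both. If $x\ge0$, none is negative on $x$ and positive on $x'$.

The following algorithm ignores the singletons and learns the threshold.

> **Algorithm: ThresholdOnly.** Start with $a=0$ and $b=1$. In each round $t$:
> 1. Predict $+1$ if $0<X_t\le a$, and $-1$ otherwise.
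> 2. If $a<X_t<b$, query $Y_t$, and then set $a=X_t$ if $Y_t=+1$, or $b=X_t$ if $Y_t=-1$.

**Proposition 4.** *For this $\mathcal{H}$ and $\mathcal{P}$ and every $T\in\mathbb{N}$, the algorithm $\mathcal{A}=$ ThresholdOnly satisfies $\mathcal{M}_T(\mathcal{A};\mathcal{P})\le\mathcal{Q}_T(\mathcal{A};\mathcal{P})\le 2L_T$, whereas every $\mathcal{A}'\in\mathbb{TM}(\mathrm{CAL})$ satisfies*

$$\mathcal{M}_T(\mathcal{A}';\mathcal{P})\ge\frac{T}{16\,\mathcal{Q}_T(\mathcal{A}';\mathcal{P})+8}.$$

If $\mathcal{Q}_T(\mathcal{A}';\mathcal{P})<T^{1/17}$, this gives $\mathcal{M}_T(\mathcal{A}';\mathcal{P})>T^{16/17}/24$, which exceeds $T^{7/8}$ for all large $T$. So Proposition 4 implies the separation quoted above.

The example exploits the fact that $\mathcal{I}$ is fixed before the target. A singleton target makes a large $\mathcal{I}$ costly in queries, and a threshold target makes a small $\mathcal{I}$ costly in mistakes. The two lower bounds thus use different targets, as the definitions of $\mathcal{Q}_T(\cdot\,;\mathcal{P})$ and $\mathcal{M}_T(\cdot\,;\mathcal{P})$ allow. The proof is in Appendix B.

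## 4 Conclusions

CAL is nearly optimal in the distribution-free setting because any accurate algorithm, when run on a short sample, must pay for the labels that are pivotal in it. The star number remains useful for saying where the optimal trade-off curve lies, as in Theorems 3 and 4 of Hanneke and Yang (2021). It is not needed to show that stopping CAL early nearly attains that curve. We have not addressed their splitting algorithm or their target-dependent analysis and open problem.

## A Proofs for the Distribution-Free Analysis

*Proof of Lemma 3.* Let $J_1,\ldots,J_T$ be independent and uniform on $\{1,\ldots,m\}$, and give $\mathcal{A}$ the stream $x_{J_1},\ldots,x_{J_T}$. This stream is iid, so the bounds $M$ and $Q$ hold for every target in $\mathcal{H}$. Say that $\mathcal{A}$ *queries $i$* if it makes a query in a round $t$ with $J_t=i$. Let $p_i$ be the probability that, with target $f$, it queries $i$ at least once. Then $\sum_i p_i\le Q$, so it suffices to show that $p_i\ge1/2$ for every pivotal $i$.

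Fix a pivotal $i$, with $h$ as in Definition 2. Run $\mathcal{A}$ twice, with targets $f$ and $h$, on the same stream and the same random bits. Let $E_t$ be the event that $J_t=i$ and the run with target $f$ has not queried $i$ before round $t$. Since $J_t$ is independent of the earlier rounds,

$$\mathbb{P}(E_t)\ge\frac{1-p_i}{m}.$$

On $E_t$, that run has so far queried only points where $f$ and $h$ agree. The two runs therefore have the same history, and they make the same prediction in round $t$. As $f(x_i)\ne h(x_i)$, one of them makes a mistake. Adding the expected mistakes of the two runs gives

$$2M\ \ge\ \sum_{t=1}^T\mathbb{P}(E_t)\ \ge\ \frac{T(1-p_i)}{m}.$$

Hence $1-p_i\le 2mM/T\le1/2$. □

*Proof of Theorem 1.* Fix any $\mathcal{P}$ and $f^\star\in\mathcal{H}$.

*Queries.* Let $m\le n$. Since $f^\star\in V_{m-1}$, the algorithm $\mathrm{CAL}_n$ queries in round $m$ exactly when index $m$ is pivotal for $(f^\star,X_{1:m})$. The points are iid, so all $m$ indices are equally likely to be pivotal. By Lemma 3, at most $2Q$ of them are. The probability of a query is thus at most $2Q/m$. There are no queries after round $n$, so

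$$\mathcal{Q}_T(\mathrm{CAL}_n;f^\star,\mathcal{P})\le2QL_n.$$

*Mistakes.* In round $t$, the prediction is made by $\mathcal{A}_p$ from the first $\min\{t-1,n\}$ examples, all correctly labeled. By (1),

$$\mathcal{M}_T(\mathrm{CAL}_n;f^\star,\mathcal{P})\le cd\left(L_n+\frac{T-n}{n+1}\right)\le cd\,(L_n+4M).$$

The last step holds because, by maximality of $n$, either $n=T$ or $T<4(n+1)M$.

Taking suprema over $\mathcal{P}$ and $f^\star$ gives the first display of the theorem, and $L_n\le2\log(T)$ gives the second. □

## B Proofs for the Distribution-Dependent Analysis

*Proof of Proposition 4.* We begin with ThresholdOnly. Fix a target $h_z$ and let $\theta=\max\{z,0\}$. Almost surely the points $X_t$ are distinct and avoid $\{0,z\}$, so $Y_t=+1$ exactly when $0<X_t<\theta$. The algorithm then maintains $a\le\theta\le b$, and its predictions outside $(a,b)$ are correct. Hence every mistake occurs in a round with a query.

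The interval $(a,b)$ contains no earlier point. So a query in round $t$ requires $X_t$ to be, among $X_1,\ldots,X_t$, the nearest point to $\theta$ on its side of $\theta$. At most two of the $t$ points have this property, so by symmetry the probability of a query is at most $2/t$. Summing over $t$ gives $\mathcal{M}_T(\mathcal{A};\mathcal{P})\le\mathcal{Q}_T(\mathcal{A};\mathcal{P})\le2L_T$.

Now let $\mathcal{A}'\in\mathbb{TM}(\mathrm{CAL})$ have index set $\mathcal{I}$, and put $k=|\mathcal{I}\cap\{1,\ldots,T\}|$.

*Queries.* Take the target $h_{-1}$. Almost surely the points are distinct and all labels are negative. If $t\in\mathcal{I}$ and $X_t<0$, then $h_{X_t}$ agrees with the target on all earlier points and disagrees with it on $X_t$, so $\mathcal{A}'$ queries. Therefore $\mathcal{Q}_T(\mathcal{A}';\mathcal{P})\ge k/2$.

*Mistakes.* The targets $h_0$ and $h_{1/(k+1)}$ differ exactly on $D=(0,\frac1{k+1}]$, which has probability $\varepsilon=\frac1{2(k+1)}$. Run $\mathcal{A}'$ with both targets, on the same stream and the same random bits. For each $t\le T$, with probability at least $\varepsilon(1-k\varepsilon)\ge\varepsilon/2$, we have $X_t\in D$ and $X_s\notin D$ for all $s\in\mathcal{I}$ with $s<t$. On this event the two runs make the same prediction in round $t$, and one of them is wrong. Thus $2\mathcal{M}_T(\mathcal{A}';\mathcal{P})\ge T\varepsilon/2$, and

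$$\mathcal{M}_T(\mathcal{A}';\mathcal{P})\ge\frac{T}{8(k+1)}\ge\frac{T}{16\,\mathcal{Q}_T(\mathcal{A}';\mathcal{P})+8}. \qquad\square$$
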